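\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\med}{med}

\begin{document}
\title{Minimax Adaptation Rates of Activity Sensing\\Policies with a Finite Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rechargeable mobile device has to learn when sensing its user is worth a unit of energy. This paper determines how the speed of learning depends on the battery capacity $B$. The controller observes a stationary Markov chain on a fixed set of at least three activities, each activation uses one energy unit, and the transition and charging probabilities are unknown. We assume uniform mixing, charging probabilities bounded away from $0$ and $1$, and that the best and worst detected activities are not rare. When data has a fixed price, the minimax regret over $T\ge B^2$ epochs, in the worst case over users and detection errors, is $\Theta(\sqrt T/B+B\log(\mathrm eT/B^2))$. The minimax loss of a stationary policy learned from $n\ge B^2$ epochs is $\Theta(1/(B\sqrt n)+B/n)$. Threshold policies attain both rates without any gap or margin condition. Enlarging the battery, and with it the state space, thus lowers the regret from order $\sqrt T$ to order $T^{1/4}\sqrt{\log T}$ before raising it again. If the price is replaced by a hard data quota, the minimax regret against the constrained optimum is $\Theta(\sqrt T)$ for every capacity.
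\end{abstract}

\begin{IEEEkeywords}
Activity tracking, energy harvesting, Markov decision processes, minimax regret, threshold policies.
\end{IEEEkeywords}

\section{Introduction}
Phones and wearables can follow what their owners are doing, but each measurement drains a battery that is recharged irregularly, and each upload is billed. Abu Alsheikh, Niyato, Lin, Tan and Kim~\cite{source} cast this tradeoff as a constrained Markov decision process (CMDP). They priced the data with a Lagrange multiplier and studied policies that sense when the battery is above a threshold. Since the right thresholds differ between users, they must be learned on the device. The simulations in~\cite{source} suggest that the threshold structure makes learning fast, but no rate is given.

Two obstacles stand in the way of a sharp answer. First, the state space grows with the capacity $B$, and a decision can affect the battery for a number of epochs of order $B^2$. General reinforcement learning bounds therefore deteriorate with $B$. Work on related models has removed this deterioration and obtained regret of order $\sqrt T$ over $T$ epochs, up to logarithms~\cite{agr,wbz,wan}. Second, faster rates usually rest on a gap between optimal and suboptimal actions. No such gap holds uniformly over users, because adjacent thresholds can tie.

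This paper shows that the battery itself produces a faster rate. We consider observed, time-homogeneous activity chains that satisfy the mixing and nondegeneracy conditions of Definition~\ref{def:class}, with one energy unit used per activation. For a fixed data price and a fixed number $U\ge3$ of activities, the minimax regret, in the worst case over users and detection errors, has order
\begin{equation}\label{eq:Phi}
\Phi(T,B)=\begin{cases}\sqrt T,&T\le B^2,\\[1mm]
\dfrac{\sqrt T}{B}+B\log\dfrac{\mathrm eT}{B^2},&T>B^2.\end{cases}
\end{equation}
Under these assumptions, the contributions are the following.
\begin{itemize}
\item Section~\ref{sec:structure} shows that the marginal value of energy moves by only $O(1/B)$ per epoch, in root mean square, along a stationary optimal trajectory. It then bounds the noise in a comparison with any other policy by that policy's loss.
\item Section~\ref{sec:adapt} deduces that the optimal thresholds of one user lose $O(h/B+Bh^2)$ per epoch on any user at Hellinger distance $h$. An estimate-and-plan algorithm therefore has regret $O(\Phi(T,B))$.
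\item The same section proves a matching lower bound for all $T$ and $B$. It also shows that a hard data quota brings the minimax regret back to order $\sqrt T$.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the model. After the results, Section~\ref{sec:disc} interprets the rates and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:related}
We review threshold policies, then regret bounds for storage and queueing models, and then fast rates.

\subsection{Threshold Policies and Structured Learning}
Deriving thresholds from a concave value function is classical~\cite{koole}, as is the Lagrangian treatment of a CMDP~\cite{beutler,altman}. Monotonicity was built into Q-learning in~\cite{djonin,kunnumkal}, and~\cite{source} applied this idea to activity sensing. The performance lost to a finite storage capacity is studied in~\cite{srivastava,onyeze}. That loss is distinct from the cost of learning.

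\subsection{Regret in Storage and Queueing Models}
Bounds for general average-reward problems depend on the number of states and the diameter~\cite{jaksch}. Anselmi, Gaujal and Rebuffi~\cite{agr} obtained a $\tilde O(\sqrt T)$ leading term that is independent of the number of states for a birth-and-death model. Weber, Bu\v{s}i\'c and Zhu~\cite{wbz} removed the diameter for admission control. Wan, Sinclair, Shah and Wainwright~\cite{wan} showed that plug-in planning has nearly minimax, square-root regret for episodic problems with observed exogenous inputs, whatever the size of the controlled state. These are the closest uniform guarantees that we know. Square-root regret is also optimal for storage with adversarial costs~\cite{asgari}. Bounded or polylogarithmic regret is possible for a fixed single-server queue, with constants that depend on the instance~\cite{cohen}.

\subsection{Fast Rates}
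Plug-in planning has a loss quadratic in the model error for linear-quadratic control~\cite{mania}. In other problems it converges quickly under margin or growth assumptions~\cite{hu,wang}. In the multisecretary problem, a rare intermediate reward is known to cause large regret~\cite{arlotto}, and our hard instance has the same feature.

The present bounds are uniform over users, allow ties, and have a leading term that decreases with the number of states. Several tools are borrowed. The martingale property of a marginal value is familiar from consumption theory~\cite{hall}. Bounding variance by excess loss is the Bernstein condition of statistical learning~\cite{bartlett}. We also use discrete midpoints~\cite{murota}, Dirichlet forms of nonreversible chains~\cite{landim}, Kingman's second-moment argument~\cite{kingman}, and Le Cam's two-point method~\cite{tsybakov}.

\section{Problem Formulation and Optimization}\label{sec:model}
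\subsection{System Model}
The activities are $1,\dots,U$, with known detection errors $1\ge c(1)\ge\dots\ge c(U)\ge0$. The activity $u_t$ is a Markov chain with transition matrix $P$, started from its stationary law $\nu$. Given the activities, the charging indicators $e_t\in\{0,1\}$ are independent with laws $p_{u_t}$. We call $(\nu,P,p)$ a \emph{user} and abbreviate it to $P$. We write $\E_u$ for the average over the next input $(v,e)$, which has law $P(u,v)p_v(e)$.

In epoch $t\ge1$ the controller sees $(u_t,e_t)$. It chooses to sleep, $\delta_t=0$, or to activate, $\delta_t=1$, subject to $\delta_t\le b_{t-1}$. The battery has capacity $B\ge1$ and obeys
\[
b_t=\min\{b_{t-1}-\delta_t+e_t,\,B\}.
\]
Sleeping costs $1$. Activating costs $c(u_t)+\lambda$, where $\lambda\in[0,1]$ is the data price. The controller therefore maximizes the gain $\sum_t\delta_tr_\lambda(u_t)$, where $r_\lambda=1-c-\lambda$.

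This is the Lagrangian problem of~\cite{source} with the battery recursion stated there. As in that paper, the controller sees the activity in every epoch. The transition kernel of~\cite{source} also lets energy use depend on a random network connection, which we do not include.

Let $\rho_B(P)$ be the optimal long-run average gain. The \emph{loss} of a stationary policy is $\rho_B(P)$ minus its average gain from an empty battery. The \emph{regret} of a possibly randomized controller, started from $b_0=0$, is
\[
T\rho_B(P)-\E\sum_{t=1}^T\delta_tr_\lambda(u_t).
\]

\subsection{Unknown Users}
\begin{defn}\label{def:class}
Fix an integer $m\ge1$ and $0<\alpha\le1/3$. The class $\cP$ consists of the users such that, for all $u,v$,
\[
\alpha\nu(v)\le P^m(u,v)\le\nu(v)/\alpha,\qquad \alpha\le p_v(1)\le1-\alpha,\qquad \nu(1),\nu(U)\ge\alpha.
\]
\end{defn}
Every irreducible aperiodic chain with charging probabilities in $(0,1)$ belongs to some such class. Intermediate activities may be arbitrarily rare or absent. The controller knows $m$ and $\alpha$ but not the user.

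We write $X\lesssim Y$ or $X=O(Y)$ when the implied constant depends only on $m$ and $\alpha$, and $X\asymp Y$ for bounds in both directions. The letter $C$ denotes such a constant. Users are compared through $Q(u,v,e)=\nu(u)P(u,v)p_v(e)$, with the Hellinger distance
\[
h(P,\hat P)=\big\|\sqrt Q-\sqrt{\hat Q}\big\|_2 .
\]

\subsection{Threshold Activity Tracking Policies}
A \emph{threshold policy} $\theta\in\{0,\dots,B+1\}^U$ activates at level $b$ and input $(v,e)$ exactly when $b\ge1$ and $b+e>\theta(v)$. Its next battery level is a nondecreasing function of $b$.

\begin{lem}\label{lem:stable}
Fix a threshold policy and a function $\varphi$ of the activity with $|\varphi|\le1$. Let $S_n=\sum_{t\le n}\delta_t\varphi(u_t)$. For each $P\in\cP$ there is a rate $\rho_\varphi(P)$ such that, from every initial state,
\[
|\E S_n-n\rho_\varphi(P)|\lesssim B,\qquad \E|S_n-n\rho_\varphi(P)|\lesssim B+\sqrt n .
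\]
Moreover, $|\rho_\varphi(P)-\rho_\varphi(\hat P)|\lesssim h(P,\hat P)$ for $P,\hat P\in\cP$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:stable}.\end{IEEEproof}
The last bound gives the usual loss $O(h)$ for planning with a wrong model. The next section develops what is needed to improve on it.

\section{Marginal Value of Energy: Structure Analysis}\label{sec:structure}
Throughout this section the user $P\in\cP$ is fixed.

\subsection{Normalized Problem}
A \emph{path} is an adapted sequence $y_t\in\{0,\dots,B\}$ such that, for $t\ge1$,
\[
y_t\ge e_t,\qquad a_t:=y_{t-1}+e_t-y_t\in\{0,1\}.
\]
The battery of any controller is a path, in which $a_t=1$ means activation or overflow. Its gain is at most $\sum a_tr_\lambda^+(u_t)$, where $r_\lambda^+=\max\{r_\lambda,0\}$. Conversely, a controller can earn this amount for any path. It keeps $y_t$ as a counter and activates when $a_t=1$ and $r_\lambda(u_t)>0$.

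If $r_\lambda^+$ is constant, then either always sleeping or activating whenever possible is optimal for every user, with a gain independent of $B$. We set this trivial case aside. Otherwise let
\[
r=\frac{r_\lambda^+-r_\lambda^+(1)}{r_\lambda^+(U)-r_\lambda^+(1)},\qquad R_n(y)=\sum_{t=1}^na_tr(u_t),
\]
so that $r(1)=0\le r\le1=r(U)$. All paths have the same long-run average of $a_t$. Differences of average gains for $r_\lambda^+$ are therefore those for $r$, multiplied by a fixed factor in $(0,1]$. We work with $r$ below.

\subsection{Optimal Thresholds}
\begin{lem}\label{lem:bellman}
There are a constant $\rho$ and a function $W$ with
\begin{equation}\label{eq:bellman}
\rho+W(u,b)=\E_uV(v,e,b),\qquad V(v,e,b)=\max_a\{ar(v)+W(v,b+e-a)\},
\end{equation}
where $a$ ranges over the moves allowed for a path. The marginal values $w(u,j)=W(u,j)-W(u,j-1)$ lie in $[0,1]$ and are nonincreasing in $j$. Put $w^e(v,j)=V(v,e,j)-V(v,e,j-1)$, and extend $w$ and $w^e$ by $1$ at $j=0$ and by $0$ at $j=B+1$. Then $w(u,j)=\E_uw^e(v,j)$ and
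\begin{equation}\label{eq:median}
w^e(v,j)=\begin{cases}\max\{r(v),w(v,1+e)\},&j=1,\\
\med\{w(v,j+e),\,r(v),\,w(v,j+e-1)\},&2\le j\le B,\end{cases}
\end{equation}
where $\med$ is the median.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:bellman}.\end{IEEEproof}

The maximum in \eqref{eq:bellman} is attained by the threshold policy with $\theta(v)=\#\{1\le j\le B:w(v,j)>r(v)\}$ if $r(v)>0$, and $\theta(v)=B$ if $r(v)=0$. We call it $\theta^*_B(P)$. On the device, its threshold is raised from $B$ to $B+1$ wherever $r_\lambda(v)\le0$, which leaves the battery path unchanged.

For a path $y$, define the \emph{gap}
\[
\gamma_t(y)=V(u_t,e_t,y_{t-1})-a_tr(u_t)-W(u_t,y_t)\in[0,1]
\]
and $\Gamma_n(y)=\sum_{t\le n}\gamma_t(y)$. Telescoping gives, for every input sequence,
\begin{equation}\label{eq:decomp}
R_n(y)=n\rho-\Gamma_n(y)+N_n(y)+W(u_0,y_0)-W(u_n,y_n),
\end{equation}
where $N_n(y)=\sum_{t\le n}[V(u_t,e_t,y_{t-1})-\rho-W(u_{t-1},y_{t-1})]$ is a martingale under $P$. Thus $\theta^*_B(P)$, whose gaps vanish, is optimal.

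\begin{lem}\label{lem:capacity}
For $1\le B'\le B$ and every $\lambda\in[0,1]$, $\rho_B(P)-\rho_{B'}(P)\lesssim1/B'$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:capacity}.\end{IEEEproof}

\subsection{Fluctuations of the Marginal Value}
For $0\le j\le B$ let $I(u,j)=[w(u,j+1),w(u,j)]$, and let $s(u,j)$ be its length. A bar denotes the average over $u$ with respect to $\nu$. The intervals tile $[0,1]$, so $\sum_j\bar s(j)=1$.

\begin{lem}\label{lem:regular}
Let $B\ge2$. The following hold for all $u,v,e$.
\begin{enumerate}
\item[(a)] $\bar s(j)\asymp\bar s(j+1)$ for $0\le j<B$.
\item[(b)] $s(u,j)\lesssim\bar s(j)$ for $0\le j\le B$, and $s(u,j)\gtrsim\bar s(j)>0$ for $1\le j\le B$.
\item[(c)] $|w(v,j)-w(u,j)|+|w^e(v,j)-w(u,j)|\lesssim\bar s(j)$ for $1\le j\le B$.
\item[(d)] There is an integer $K=K(m,\alpha)$ such that $w(u,j)>w(v,i)$ whenever $j\ge0$ and $j+K\le i\le B+1$.
\end{enumerate}
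\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:regular}.\end{IEEEproof}

Individual intervals can be much longer than $1/B$. The optimal battery seldom visits those levels.

\begin{lem}\label{lem:price}
Under $\theta^*_B(P)$, the chain $(u_t,b_t)$ has a stationary law with $\E\,\bar s(b_t)^2\lesssim B^{-2}$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

Given paths $b$ and $y$, define the \emph{midpoints} $x_t^-=\lfloor(b_t+y_t)/2\rfloor$ and $x_t^+=\lceil(b_t+y_t)/2\rceil$. They lie in $[e_t,B]$ and their increments lie in $\{e_t-1,e_t\}$, so they are paths. Since $x^-+x^+=b+y$,
\begin{equation}\label{eq:midpoint}
R_n(x^-)+R_n(x^+)=R_n(b)+R_n(y).
\end{equation}

\begin{lem}\label{lem:variance}
Let $b$ follow $\theta^*_B(P)$ from the stationary law of Lemma~\ref{lem:price}, and let $y$ be any path. For either midpoint $x$,
\[
\E\big(N_n(b)-N_n(x)\big)^2\lesssim \frac n{B^2}+B^2+B\,\E\Gamma_n(y).
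\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:variance}.\end{IEEEproof}
This inequality takes the place of a margin assumption. Ties contribute only the term $n/B^2$.

\section{Fast Adaptation: Minimax Rates}\label{sec:adapt}
\subsection{Transferring Thresholds Between Users}
\begin{thm}\label{thm:transfer}
Let $P,\hat P\in\cP$ and $h=h(P,\hat P)$. For all $U$, $B$, $c$ and $\lambda$, the loss of $\theta^*_B(\hat P)$ on the user $P$ is
\[
O\big(h/B+Bh^2\big).
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:transfer}.\end{IEEEproof}

\subsection{Online Adaptation}
Let $Q_n$ be the empirical law of the triples $(u_{t-1},u_t,e_t)$, $1\le t\le n$. Let $\hat P_n$ minimize $\|\sqrt{\hat Q}-\sqrt{Q_n}\|_2$ over the compact class $\cP$. Algorithm~\ref{alg} replans at doubling times, and uses only part of the battery while data are scarce. The true battery is never below the simulated one, so every action is feasible.

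\begin{algorithm}[t]
\caption{Threshold adaptation with a growing simulated battery.}\label{alg}
\begin{algorithmic}[1]
\State Sleep in epoch $1$.
\For{$n=1,2,4,\dots$}
\State Compute $\hat P_n$ and set $B_n=\min\{B,\lceil\sqrt n\,\rceil\}$.
\State Start an empty simulated battery of capacity $B_n$.
\State In epochs $n+1,\dots,2n$, take the actions of $\theta^*_{B_n}(\hat P_n)$ on that battery.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
For every $P\in\cP$ and all $B$, $c$ and $\lambda$, the expected loss of $\theta_B^*(\hat P_n)$ is
\[
O\Big(\frac U{B\sqrt n}+\frac{U^2B}n\Big),
\]
and Algorithm~\ref{alg} has regret $O(U^2\Phi(T,B))$ for every $T$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $U\ge3$ and $\lambda=0$. For every $B\ge1$ there are detection errors $c$, known to the controller, with the following properties.
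\begin{enumerate}
\item[(a)] For $n\ge B^2$, every rule that selects a stationary policy from $n$ epochs has expected loss $\gtrsim1/(B\sqrt n)+B/n$ on some user in $\cP$.
\item[(b)] For $T\ge1$, every controller has regret $\gtrsim\Phi(T,B)$ on some user in $\cP$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\subsection{Adaptation Under a Data Quota}
Now remove the price and require $\sum_{t\le T}\delta_t\le DT$ on every sample path, with $T$ and $D\in[0,1]$ known. Regret is measured against $T$ times the value of the CMDP linear program with average data usage at most $D$. By linear programming duality~\cite{altman}, this value is
\begin{equation}\label{eq:dual}
\rho_B(P;D)=\min_{0\le\lambda\le1}\{\rho_B^\lambda(P)+\lambda D\},
\end{equation}
where $\rho_B^\lambda$ is the optimal gain at price $\lambda$. Larger prices are not needed, since the optimal gain is then zero.

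\begin{thm}\label{thm:quota}
Let $U\ge2$. For all $T$, $B$, $c$ and $D$, some controller obeys the quota and has regret $O(U\sqrt T)$ on every user in $\cP$. For every $B$ there are $c$, $D$ and a user in $\cP$ on which every controller that obeys the quota has regret $\gtrsim\sqrt T$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:quota}.\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Table~\ref{tab} lists the minimax regret for fixed $U\ge3$, $m$ and $\alpha$. In the hard instances, the two terms of \eqref{eq:Phi} have different causes. The first comes from choosing wrongly between two adjacent thresholds, which matters less when there are more levels. The second comes from an activity of probability about $1/B$, for which a model error $h$ makes at least of order $B^2h$ levels ambiguous. The benchmark improves with $B$, so the eventual rise in regret does not mean that a larger battery tracks the user less well.

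\begin{table}[t]
\centering
\caption{Order of the minimax regret as $T\to\infty$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
\textbf{Capacity}&\textbf{Data price}&\textbf{Hard quota}\\\hline\hline
$B\asymp T^\beta$, $0\le\beta<1/4$&$T^{1/2-\beta}$&$\sqrt T$\\\hline
$B\asymp T^{1/4}/\sqrt{\log T}$&$T^{1/4}\sqrt{\log T}$&$\sqrt T$\\\hline
$B\asymp T^\beta$, $1/4\le\beta<1/2$&$T^\beta\log T$&$\sqrt T$\\\hline
$B\ge\sqrt T$&$\sqrt T$&$\sqrt T$\\\hline
\end{tabular}
\end{table}

Two of the lower bounds hold even when the user is known. The bound for $T<128B^2$ is the cost of starting empty, and the quota bound is the cost of fluctuations in the sensing opportunities. Theorem~\ref{thm:lower}(a), and Theorem~\ref{thm:lower}(b) for $T\ge128B^2$, are costs of learning.

The results concern statistical efficiency. The projection defining $\hat P_n$ has dimension independent of $B$, but need not be convex. The dependence on $U$, $m$ and $\alpha$ has not been optimized.

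\section{Conclusions and Future Work}\label{sec:concl}
For observed activity chains in the class $\cP$, unit energy use and a fixed number of activities, we have determined the minimax cost of adaptation jointly in the horizon and the battery capacity. With priced data, threshold policies can be learned much faster than the square-root rate, even in the presence of ties. With a hard quota, the square-root rate is optimal.

It remains open whether a model-free method, such as the structured Q-learning of~\cite{source}, attains these rates. Activities that are hidden during sleep and activity-dependent energy use also need further ideas.

\appendices
\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
Run the policy from two levels on the same inputs. The distance between the levels never grows, and it drops whenever the actions differ. Chains started from two activities can be coupled to meet after an expected time at most $m/\alpha$, and to share their inputs afterwards. Each epoch before they meet adds at most $2$ to the distance and at most $2$ to the difference of the sums. The discounted values at $(u,b)$ and $(u',b')$ therefore differ by at most $|b-b'|+4m/\alpha$, for every discount factor.

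Let the discount factor tend to $1$ along a subsequence. We obtain a constant $\rho_\varphi$ and a function $W_\varphi$, with the same bound on differences, such that
\[
\rho_\varphi+W_\varphi(u,b)=\E_uV_\varphi(v,e,b),\qquad V_\varphi(v,e,b)=\delta\varphi(v)+W_\varphi(v,b_{\rm next}).
\]
For fixed $b$, the function $V_\varphi$ varies by $O(1)$ over $(v,e)$. Hence $S_n-n\rho_\varphi$ is a martingale with $O(1)$ increments plus an $O(B)$ term. This gives the first two claims.

Take the corresponding functions for $\hat P$ and average their equation under a stationary law of the policy for $P$. This gives $\rho_\varphi(P)-\rho_\varphi(\hat P)=\E[(\E_u-\hat\E_u)\hat V_\varphi(v,e,b)]$, which is at most a constant times
\[
\sum_{u,v,e}\nu(u)\,|P(u,v)p_v(e)-\hat P(u,v)\hat p_v(e)|\le2\|Q-\hat Q\|_1\le4h
\]
in absolute value.

\section{Proof of Lemma~\ref{lem:bellman}}\label{app:bellman}
Suppose that $W$ has nonincreasing increments in $[0,1]$. Then $V(v,e,0)=W(v,e)$ and
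\begin{equation}\label{eq:V}
V(v,e,b)=W(v,b+e-1)+\max\{r(v),w(v,b+e)\},\qquad b\ge1.
\end{equation}
Taking differences gives \eqref{eq:median}. So $V$ also has nonincreasing increments in $[0,1]$. Averaging and discounting preserve this property. By value iteration from zero, it holds for the optimal discounted value function, which is therefore the value of a threshold policy. The coupling in Appendix~\ref{app:stable} bounds its differences uniformly in the discount factor. A subsequential limit, as that factor tends to $1$, solves \eqref{eq:bellman} and keeps the property. Differencing \eqref{eq:bellman} gives $w=\E_uw^e$.

\section{Proof of Lemma~\ref{lem:capacity}}\label{app:capacity}
Take a stationary optimal path for capacity $B$, and let $z(v)=\Pp(a_t=1\mid u_t=v)$. Then $d(v)=p_v(1)-z(v)$ has $\nu$-mean zero. By mixing, $\chi=\sum_{k\ge1}P^kd$ is $O(1)$.

With capacity $B'$, propose $a'_t=1$ with probability $z(u_t)$, and override the proposal when it is infeasible. The resulting path satisfies $y_t=y_{t-1}+e_t-a_t'+\ell_t-o_t$. Here $\ell_t,o_t\in\{0,1\}$, $\ell_t=1$ requires $y_{t-1}=0$, and $o_t=1$ requires $y_{t-1}=B'$. In stationarity $\E\ell_t=\E o_t$, and the gain falls short of the optimum for $B$ by at most $\E\ell_t$.

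The increments of $X_t=y_t+\chi(u_t)$ are $\ell_t-o_t$ plus bounded martingale differences. Therefore
\[
0=\E X_t^2-\E X_{t-1}^2=2\E[X_{t-1}(\ell_t-o_t)]+O(1)=-2B'\E o_t+O(1).
\]
Hence $\E\ell_t\lesssim1/B'$.

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
Let $s^e(v,j)=w^e(v,j)-w^e(v,j+1)$, so that $s(u,j)=\E_us^e(v,j)$. The point $r(v)$ splits $I(v,j)$ into an upper and a lower part, either of which may be empty. By \eqref{eq:median}, $s^e(v,\cdot)$ is obtained from $s(v,\cdot)$ by the following \emph{transport rule}. The length of the upper part of $I(v,j)$ is assigned to level $j-e$, and that of the lower part to level $j-e+1$. For $j=0$ the rule is applied with $e=0$, and level $B+1$ is read as $B$.

\emph{Parts (a) and (b).} For $j\ge1$, the upper part stays at $j$ when $e=0$, and the lower part stays when $e=1$. Thus $s(\cdot,j)\ge\alpha Ps(\cdot,j)$. Iterating $m$ times gives $s(u,j)\ge\alpha^{m+1}\bar s(j)$ for $j\ge1$.

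The input $(U,0)$ moves the whole length up one level, and the input $(1,1)$ moves it down. Hence
\[
\bar s(j+1)\ge\alpha^2s(U,j)\gtrsim\bar s(j)\quad(1\le j<B),\qquad
\bar s(j-1)\ge\alpha^2s(1,j)\gtrsim\bar s(j)\quad(1\le j\le B).
\]
At level $0$ the rule gives $s^e(v,0)\le\one\{v\ne U\}s(v,0)+s(v,1)$. Iterate this $m+1$ times from $\nu$, keeping only the first indicator:
\[
\bar s(0)\le\sum_{v\ne U}\nu(v)\sum_{v'}P^m(v,v')s(v',0)+(m+1)\bar s(1)\le(1-\alpha^2)\bar s(0)+(m+1)\bar s(1).
\]
This completes (a). All $\bar s(j)$ are positive, since they sum to $1$. Lengths move by at most one level per step, so
\[
s(u,j)\le\sum_vP^m(u,v)\sum_{|i-j|\le m}s(v,i)\le\alpha^{-1}\sum_{|i-j|\le m}\bar s(i)\lesssim\bar s(j).
\]

\emph{Part (c).} By \eqref{eq:median}, $|w^e(v,j)-w(v,j)|\le s(v,j-1)+s(v,j)\lesssim\bar s(j)$. Hence $w(\cdot,j)=Pw(\cdot,j)+O(\bar s(j))=P^mw(\cdot,j)+O(\bar s(j))$. The matrix $P^m$ contracts oscillations by the factor $1-\alpha$. So the oscillation of $w(\cdot,j)$ is $O(\bar s(j))$.

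\emph{Part (d).} Let $k$ minimize $\bar s$ on $\{j+1,\dots,i-1\}$. Sum the lengths for activity $u$ from $j+1$ to $k-1$, change the activity at $k$, and sum those for $v$ from $k$ to $i-1$. By (b) and (c),
\[
w(u,j)-w(v,i)\ge\big(\alpha^{m+1}(i-j-1)-C\big)\bar s(k).
\]
This is positive when $i-j$ is at least a suitable constant $K$.

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}
The claim is trivial for bounded $B$, so assume $B\ge4K+12$.

\emph{Step 1: a price process.} Given $Z_t=(1-\xi)w(u_t,b_t)+\xi w(u_t,b_t+1)\in I(u_t,b_t)$ and the next input $(v,e)$, set
\[
Z'_{t+1}=(1-\xi)w^e(v,b_t)+\xi w^e(v,b_t+1).
\]
Take $\xi=0$ if the interval is a point. Let $Z_{t+1}$ be the point of $I(v,b_{t+1})$ nearest to $Z'_{t+1}$. The conditional mean of $Z'_{t+1}$ is $Z_t$, and $|Z'_{t+1}-Z_t|\lesssim\bar s(b_t)$ by Lemma~\ref{lem:regular}.

Let $b=b_t$ and $2\le b\le B-1$. If the policy activates, then $r(v)\ge w(v,b+e)$. In that case \eqref{eq:median} gives $w^e(v,b+1)=w(v,b+e)$ and $w^e(v,b)\le w(v,b+e-1)$. If it sleeps, then $w^e(v,b)=w(v,b+e)$ and $w^e(v,b+1)\ge w(v,b+e+1)$. In both cases $Z'_{t+1}\in I(v,b_{t+1})$, so no correction occurs.

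For $b\le1$ we still have $w^e(v,b+1)\ge w(v,b_{t+1}+1)$. Any correction is then downward and ends at or above $w(v,3)$. For $b=B$ we still have $w^e(v,B)\le w(v,b_{t+1})$. Any correction is then upward and ends at or below $w(v,B-1)$.

The chain $(u_t,b_t,Z_t)$ is Feller on a compact space, so it has a stationary law. Work under this law. Since $\E Z_1'=\E Z_0=\E Z_1$, the mean downward and upward corrections are equal. Call their common value $\kappa$.

\emph{Step 2: $\kappa\lesssim B^{-2}$.} Fix $j$ with $K+3\le j\le B-K-1$ and put $z=w(1,j)$. By Lemma~\ref{lem:regular}(d), downward corrections take place above $z$ and upward ones below $z$. Stationarity and the martingale property give
\[
\kappa=\E[(Z_1'-z)^+-(Z_1-z)^+]=\E\big[(Z_1'-z)^+-(Z_0-z)^+-\one\{Z_0>z\}(Z_1'-Z_0)\big].
\]
The last integrand is at most $|Z_1'-Z_0|$, and it vanishes unless $z$ lies between $Z_0$ and $Z_1'$. Both numbers lie between $\min_vw(v,b_0+2)$ and $\max_vw(v,b_0-1)$, with indices truncated to $[0,B+1]$. By Lemma~\ref{lem:regular}(d), the integrand vanishes unless $|b_0-j|\le K+1$. Thus
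\[
\kappa\lesssim\bar s(j)\,\Pp(|b_0-j|\le K+1).
\]
Take square roots and sum over the at least $B/2$ values of $j$. Cauchy--Schwarz gives $B\sqrt\kappa\lesssim1$.

Next, $\E(Z_1'-Z_0)^2=\E[(Z_1')^2-Z_1^2]\le2\kappa$ and $\E(Z_1-Z_1')^2\le2\kappa$. By the triangle inequality, $\E(Z_k-Z_0)^2\lesssim B^{-2}$ for $k=(K+2)m$.

\emph{Step 3: the price moves by about $\bar s(b_0)$.} Suppose that $b_0\ge B/2$. With conditional probability $\gtrsim1$, the first $k$ epochs bring no energy and $u_m=u_{2m}=\dots=u_k=U$. Then $b_k\le b_0-K-2$, and Lemma~\ref{lem:regular} gives
\[
Z_k-Z_0\ge w(u_k,b_0-K-1)-w(u_0,b_0)\ge s(u_k,b_0-K-1)\gtrsim\bar s(b_0).
\]
If $b_0<B/2$, use instead $k$ charging epochs and activity $1$. Then $b_k\ge b_0+K+2$ and $Z_0-Z_k\ge s(u_k,b_0+K+1)\gtrsim\bar s(b_0)$. Hence $\E\bar s(b_0)^2\lesssim\E(Z_k-Z_0)^2\lesssim B^{-2}$.

\section{Proof of Lemma~\ref{lem:variance}}\label{app:variance}
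For $B=1$ the martingale increments are bounded and the claim is immediate. Let $B\ge2$, and call the levels $1,\dots,B-1$ \emph{interior}. For interior $j$, let $f(v,j)$ be the fraction of $I(v,j)$ that lies above $r(v)$. It is nonincreasing in $j$, and $f(U,j)=0$. On functions of an activity and an interior level, define
\[
(A\varphi)(u,i)=\E_u\big[f(v,i+e)\varphi(v,i+e)+(1-f(v,i+e-1))\varphi(v,i+e-1)\big].
\]
Functions are taken to vanish at levels $0$ and $B$.

The rows of $A$ sum to at most $1$, so $A$ describes a killed Markov chain. This chain is transient, because a long run without charging that contains $B$ occurrences of $U$ kills it. The weights $\nu(u)$ on the states $(u,i)$ are subinvariant, because $(v,j)$ receives at most $\nu(v)[f(v,j)+1-f(v,j)]$. Finally, $As\le s$ by the transport rule of Appendix~\ref{app:regular}.

\emph{Step 1: a potential.} We construct $g$ such that, on interior levels,
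\begin{equation}\label{eq:g}
g=\bar s^{\,2}+Ag,\qquad0\le g\le CBs.
\end{equation}
Use the inner product with weights $\nu(u)$. By subinvariance, $2\langle\varphi,\varphi-A\varphi\rangle$ is at least the weighted mean square one-step change of $\varphi$, where $\varphi$ is given the value $0$ after killing. The chain moves from $(u,j)$ to $(v,j)$ with probability at least $\alpha P(u,v)$. With probability at least $\alpha P(u,U)$ it moves to $(U,j-1)$, or is killed if $j=1$. Hence $\sum_j(E_j+F_j)\lesssim\langle\varphi,\varphi-A\varphi\rangle$, where
\[
E_j=\sum_{u,v}\nu(u)P(u,v)(\varphi(u,j)-\varphi(v,j))^2,\qquad
F_j=\sum_u\nu(u)P(u,U)(\varphi(u,j)-\varphi(U,j-1))^2 .
\]
Let $v_j$ be the $\nu$-variance of $\varphi(\cdot,j)$, with $v_0=0$. The bound $P^m\ge\alpha\nu$ and the triangle inequality over $m$ steps give $2\alpha v_j\le m^2E_j$. Also
\[
\nu(U)(\bar\varphi(j)-\bar\varphi(j-1))^2\le3(v_j+F_j+v_{j-1}).
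\]
Since $\bar\varphi(0)=0$, Cauchy--Schwarz yields
\begin{equation}\label{eq:dirichlet}
\max_i\bar\varphi(i)^2\lesssim B\,\langle\varphi,\varphi-A\varphi\rangle .
\end{equation}

Let $g_j(u,i)$ be the expected number of visits of the killed chain to level $j$. Then $\langle g_j,g_j-Ag_j\rangle=\bar g_j(j)$, so \eqref{eq:dirichlet} gives $\max_i\bar g_j(i)\lesssim B$. It follows that
\[
g_j(u,i)\le m+(A^mg_j)(u,i)\le m+\alpha^{-1}\sum_{|i'-i|\le m}\bar g_j(i')\lesssim B .
\]
Since $As\le s$, optional stopping bounds the probability of ever reaching level $j$ by $s(u,i)/\min_vs(v,j)$. The strong Markov property and Lemma~\ref{lem:regular}(b) now give $g_j\lesssim Bs/\bar s(j)$. As $\sum_j\bar s(j)\le1$, the function $g=\sum_j\bar s(j)^2g_j$ satisfies \eqref{eq:g}.

\emph{Step 2: the levels between the paths.} Put $k_t(j)=|y_t-j|$ if $j$ is strictly between $b_t$ and $y_t$, and $k_t(j)=0$ otherwise. We show that
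\begin{equation}\label{eq:key}
\E\sum_{t<n}\sum_jk_t(j)\bar s(j)^2\lesssim B^2+B\,\E\Gamma_n(y).
\end{equation}
Let $(v,e)$ be the input in epoch $t+1$, and let $a_{t+1}$ be the move of $y$. Fix an interior $j$. If $f(v,j)>0$, the optimal policy takes level $i=j-e$ to $j$ with the move $a=0$. If $f(v,j)<1$, it takes $i=j-e+1$ to $j$ with $a=1$. In either case,
\begin{equation}\label{eq:k}
k_{t+1}(j)\le k_t(i)+\one\{a=1,\,a_{t+1}=0,\,j<y_{t+1}\}+\one\{a=0,\,a_{t+1}=1,\,j>y_{t+1}\}.
\end{equation}
To see this, suppose that $b_{t+1}<j<y_{t+1}$. The optimal update is monotone, so $i>b_t$ and $k_t(i)=(y_t-i)^+$. On the other hand, $k_{t+1}(j)=y_t-i+a-a_{t+1}$. The case $y_{t+1}<j<b_{t+1}$ is symmetric, and otherwise $k_{t+1}(j)=0$.

Let $\Psi_t=\sum_jk_t(j)g(u_t,j)$. Multiply \eqref{eq:k} by $f(v,j)g(v,j)$ for $a=0$ and by $(1-f(v,j))g(v,j)$ for $a=1$, and sum. By \eqref{eq:g}, the indicators contribute at most $CB$ times
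\begin{align*}
\sum_{1\le j<y_{t+1}}(1-f(v,j))s(v,j)&\le(r(v)-w(v,y_{t+1}))^+&&\text{if }a_{t+1}=0,\\
\sum_{y_{t+1}<j<B}f(v,j)s(v,j)&\le(w(v,y_{t+1}+1)-r(v))^+&&\text{if }a_{t+1}=1.
\end{align*}
If $y_t\ge1$, the right side equals $\gamma_{t+1}(y)$ by \eqref{eq:V}. If $y_t=0$, the relevant sum is empty. Averaging over the input and using $Ag=g-\bar s^{\,2}$ gives
\[
\E\Psi_{t+1}\le\E\Psi_t-\E\sum_ik_t(i)\bar s(i)^2+CB\,\E\gamma_{t+1}(y).
\]
Since $0\le\Psi_t\lesssim B^2$, this proves \eqref{eq:key}.

\emph{Step 3: the martingale.} Up to sign, the increment of $N(b)-N(x)$ in epoch $t+1$ is the sum of $w^e(v,j)-w(u_t,j)$ over $\min\{b_t,x_t\}<j\le\max\{b_t,x_t\}$. Each term is $O(\bar s(j))$.

Let $d=|y_t-b_t|$. If $d\le1$, the increment is $O(\bar s(b_t))$. If $d\ge2$, the sum has at most $\lceil d/2\rceil\le2\lfloor d/2\rfloor$ levels other than $b_t$, and each has $k_t(j)\ge\lfloor d/2\rfloor$. By Cauchy--Schwarz, the squared increment is
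\[
O\Big(\bar s(b_t)^2+\sum_jk_t(j)\bar s(j)^2\Big).
\]
Sum over $t$ and apply Lemma~\ref{lem:price} and \eqref{eq:key}.

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
Hats denote quantities computed for $\hat P$. In the normalized problem, let $L$ be the loss of $\theta^*_B(\hat P)$ on $P$, and let $\hat L$ be the loss of $\theta^*_B(P)$ on $\hat P$. We show that every integer $n\ge1$ with $nh^2\le1/800$ satisfies
\begin{equation}\label{eq:goal}
n(L+\hat L)\lesssim\sqrt n/B+B .
\end{equation}
The theorem follows by taking the largest such $n$, or by letting $n\to\infty$ if $h=0$. If there is no such $n$, then $L\le1\lesssim Bh^2$.

\emph{Step 1: the users are hard to distinguish.} Consider the input chain whose stationary triples have law $Q^\circ=(Q+\hat Q)/2$. By the chain rule, the Kullback--Leibler divergence of $n$ epochs of $P$ from $n$ epochs of this chain is at most
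\[
n\,\mathrm{KL}(Q\|Q^\circ)\le n\sum\frac{(Q-\hat Q)^2}{2(Q+\hat Q)}\le nh^2 .
\]
The same holds for $\hat P$. By Pinsker's inequality, the two users' laws on $n$ epochs are within $\sqrt{2n}\,h\le1/20$ in total variation.

\emph{Step 2: a pathwise inequality.} Let $b$ and $\hat b$ follow the two optimal policies on the same inputs. Given $u_0$, draw $b_0$ and $\hat b_0$ independently from the conditional stationary laws of Lemma~\ref{lem:price} for $P$ and $\hat P$, respectively. Use any level where a conditional law is undefined. The same randomization is used under both users, so the total variation bound persists.

Let $x^\pm$ be the midpoints of $b$ and $\hat b$, and put
\[
G_t=\sum_\pm\Gamma_t(x^\pm),\qquad M=\sum_\pm[N_n(b)-N_n(x^\pm)],\qquad \hat M=\sum_\pm[\hat N_n(\hat b)-\hat N_n(x^\pm)].
\]
By \eqref{eq:midpoint}, and \eqref{eq:decomp} for each user, every input sequence satisfies
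\begin{equation}\label{eq:two}
R_n(b)-R_n(\hat b)=G_n+M+O(B),\qquad R_n(\hat b)-R_n(b)=\hat G_n+\hat M+O(B).
\end{equation}
Adding these and using $\hat G_n\ge0$ gives
\begin{equation}\label{eq:pathwise}
G_n\le|M|+|\hat M|+CB .
\end{equation}
Lemma~\ref{lem:stable} and \eqref{eq:decomp} give $\E\Gamma_n(\hat b)=nL+O(B)$ and $\hat\E\hat\Gamma_n(b)=n\hat L+O(B)$. By Lemma~\ref{lem:variance}, both $\E M^2$ and $\hat\E\hat M^2$ are at most
\[
\sigma^2:=C\big(n/B^2+B^2+Bn(L+\hat L)\big).
\]

\emph{Step 3: $G_n$ is often large.} Apply the first identity in \eqref{eq:two} to epochs $t+1,\dots,n$. By Lemma~\ref{lem:stable}, the conditional mean of $G_n-G_t$ at time $t$ is $(n-t)L+O(B)$. The increments of $G$ lie in $[0,2]$. Expanding the square therefore gives
\[
\E G_n^2\le(2nL+CB)\,\E G_n,\qquad\E G_n\ge nL-CB .
\]
Suppose that $nL$ exceeds a sufficiently large multiple of $B$. Then $\E G_n\ge nL/2$ and $\E G_n^2\le\frac52(\E G_n)^2$. The Paley--Zygmund inequality gives $\Pp(G_n\ge nL/4)\ge1/10$.

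By Chebyshev's inequality and Step 1, $\Pp(|M|>10\sigma)\le0.01$ and $\Pp(|\hat M|>10\sigma)\le0.06$. Some outcome thus has $G_n\ge nL/4$ and $|M|,|\hat M|\le10\sigma$. By \eqref{eq:pathwise}, $nL\lesssim\sigma$. This also holds when $nL\lesssim B$.

By symmetry $n\hat L\lesssim\sigma$. So $X=n(L+\hat L)$ satisfies $X\lesssim\sqrt n/B+B+\sqrt{BX}$, which implies \eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Fix a triple $z=(u,v,e)$. Its indicators at lag $k\ge1$ have covariance at most $Q(z)(1-\alpha)^{\lfloor(k-1)/m\rfloor}$. Thus $\operatorname{Var}Q_n(z)\lesssim Q(z)/n$. By the choice of $\hat P_n$,
\begin{equation}\label{eq:est}
\E h(P,\hat P_n)^2\le4\,\E\big\|\sqrt{Q_n}-\sqrt Q\big\|_2^2\le4\sum_{z:Q(z)>0}\frac{\operatorname{Var}Q_n(z)}{Q(z)}\lesssim\frac{U^2}n .
\end{equation}
Theorem~\ref{thm:transfer} now gives the first claim.

Condition on the past at the start of phase $n$. By Lemmas~\ref{lem:stable} and~\ref{lem:capacity} and the first claim, this phase, or any initial part of it, has expected regret
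\[
O\Big(\frac n{B_n}\one\{B_n<B\}+\frac{U\sqrt n}{B_n}+U^2B_n\Big).
\]
This is $O(U^2\sqrt n)$ for $n\le B^2$, and $O(U\sqrt n/B+U^2B)$ for $n>B^2$. Summing over the powers of two below $T$ gives $O(U^2\Phi(T,B))$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All constants here are absolute. Take $c(1)=1$ and $c(U)=0$, and give all intermediate activities the same gain $r_0$, chosen below. Then $r=r_\lambda$. The inputs are independent over time, and $p_v(1)=1/2$. Activity $U$ has probability $q$, the intermediate activities share probability $\mu$ equally, and activity $1$ has the rest, where
\[
\mu=\frac1{32B},\qquad\Big|q-\frac12\Big|\le\frac1{32B}.
\]
These users lie in $\cP$. The function $W$ does not depend on the activity, and we write $w_j$ and $s_j$. A controller earns at most $R_T(y)$, where $y$ is its battery path. By \eqref{eq:decomp},
\begin{equation}\label{eq:reglow}
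\text{regret}\ \ge\ \E\Gamma_T(y)+\E W(y_T)-W(0)\ \ge\ \E\Gamma_T(y).
\end{equation}

\emph{Step 1: marginal values.} Let $\phi(z)=q(1-z)+\mu(r_0-z)^+$. Equations \eqref{eq:bellman} and \eqref{eq:V} become
\begin{equation}\label{eq:iid}
2\rho=w_1=\phi(w_j)+w_{j+1}+\phi(w_{j+1}),\qquad1\le j\le B .
\end{equation}
Write $\phi(w_{j+1})-\phi(w_j)=\sigma_js_j$ with $\sigma_j\in[q,q+\mu]$. The equation for $j=1$ gives $(1-\sigma_1)s_1=2\sigma_0s_0$. Consecutive equations give $(1-\sigma_{j+1})s_{j+1}=\sigma_js_j$ for $1\le j<B$. Since $|\sigma_j-1/2|\le1/(16B)$ and $\sum_js_j=1$, we have $s_j\asymp1/B$ for all $j$, uniformly in $q$ and $r_0\in[0,1]$.

The optimal gain $\rho$ is continuous in $(q,r_0)$, and $z+\phi(z)$ is strictly increasing. So \eqref{eq:iid} determines each $w_j$ continuously. Let $j^*=\lceil B/2\rceil$. By the intermediate value theorem, we can fix $r_0$ so that $w_{j^*}=r_0$ when $q=1/2$. Then $r_0\gtrsim1$ and $1-r_0\gtrsim1$.

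Call $j$ \emph{central} if $\min\{j,B+1-j\}\ge\eta B$. Choose the constant $\eta>0$ so small that $j$ is central whenever $w_j\in[r_0/2,r_0]$ for some $q$. Central levels satisfy $w_j\gtrsim1$ and $1-w_j\gtrsim1$ for every $q$.

\emph{Step 2: sensitivity.} Let $q'=q+\varepsilon$ with $\varepsilon>0$ also be admissible, and put $d_j=w'_j-w_j$. Define $\tau_j\in[q,q+\mu]$ by $\phi(w_j')-\phi(w_j)=-\tau_jd_j$. Subtracting the two systems \eqref{eq:iid} gives
\[
(1-\tau_{j+1})d_{j+1}-\tau_jd_j=d_1-\varepsilon\ell_j,\qquad\ell_j=2-w_j'-w_{j+1}',\qquad1\le j\le B .
\]
With $\ell_0=0$, we have $\ell_{j+1}-\ell_j\gtrsim1/B$. Define a probability vector by $\pi_0=\pi_1\tau_1$ and $\pi_j(1-\tau_{j+1})=\pi_{j+1}\tau_{j+1}$ for $1\le j<B$. Then $\pi_j\asymp1/B$.

Set $X_j=\pi_j\tau_jd_j$ and $X_0=X_{B+1}=0$. Then $X_{j+1}-X_j=\pi_j(d_1-\varepsilon\ell_j)$ for $0\le j\le B$. Summing over all $j$ gives $d_1=\varepsilon\sum_j\pi_j\ell_j$, and hence
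\[
X_j=\varepsilon\sum_{i<j\le k}\pi_i\pi_k(\ell_k-\ell_i)\gtrsim\varepsilon\,\frac{j(B+1-j)}{B^2}.
\]
Thus $d_j\gtrsim B\varepsilon$ at central levels. Put $\omega=c_1B\varepsilon$, with the constant $c_1$ so small that always $2\omega\le r_0/2$ and $d_j\ge3\omega$ at central levels. Let
\[
J=\{j\text{ central}:\ w_j\le r_0-\omega,\ w_j'\ge r_0+\omega\}.
\]
Every $j$ with $w_j\in[r_0-2\omega,r_0-\omega]$ belongs to $J$. If $q+q'=1$, comparing each user with $q=1/2$ shows that $j^*\in J$. Therefore, for some constant $C_1$,
\begin{equation}\label{eq:J}
|J|\gtrsim1+B^2\varepsilon\qquad\text{if }B^2\varepsilon\ge C_1\text{ or }q+q'=1 .
\end{equation}
At a level in $J$, an intermediate activity with $e=0$ arrives with probability $\mu/2$. Sleeping then has gap at least $\omega$ for $q$, and activating has gap at least $\omega$ for $q'$.

\emph{Step 3: central levels cannot be avoided cheaply.} Fix a central $j$ and put $\psi(y)=|y-j|-(y-j)^2/(4B)$. On $[-1,B+1]$ this function is $1$-Lipschitz and nondecreasing in $|y-j|$. The nominal step $\xi=e-\one\{v=U\}$ has $|\E\xi|\le1/(32B)$ and $\E\xi^2=1/2$. For integers $y\ne j$,
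\[
\E\psi(y+\xi)-\psi(y)\le\frac1{32B}-\frac1{8B}.
\]
The actual next level differs from $y+\xi$ by at most $1$. It can be farther from $j$ in only three cases: an intermediate activity occurs; $y>j$, $v=U$ and $a=0$; or $y<j$, $v=1$ and $a=1$. The last two cases have gaps at least $1-w_j$ and $w_j$. Writing $\E_t$ for expectation given the history at time $t$, every path therefore satisfies
\begin{equation}\label{eq:drift}
\E_t\psi(y_{t+1})-\psi(y_t)\le-\frac1{16B}+2\cdot\one\{y_t=j\}+C\,\E_t\gamma_{t+1}(y).
\end{equation}

From now on let $n\ge B^2$ and $\varepsilon=1/(32\sqrt n)$. The divergence per epoch between the two users is at most $6\varepsilon^2$. Their laws on $2n$ epochs are thus within $1/4$ in total variation.

\emph{Step 4: proof of (a).} Take $q+q'=1$. Let a stationary policy have losses $L$ and $L'$, which are at least its average gaps. By \eqref{eq:drift}, it visits each $j\in J$ with frequency at least $1/(32B)-CL$ under $q$, and likewise under $q'$. Let $z_j$ be its probability of sleeping at level $j$, given an intermediate activity and $e=0$. Then
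\[
L\ge\frac{\omega\mu}2\sum_{j\in J}z_j\Big(\frac1{32B}-CL\Big),
\]
and the same holds for $L'$ with $1-z_j$. Since $\omega\mu|J|\le1$, \eqref{eq:J} gives
\[
L+L'\gtrsim\frac{\omega\mu|J|}B\gtrsim\frac1{B\sqrt n}+\frac Bn .
\]
The two laws of the data share mass at least $3/4$. Integrating over this common part proves (a).

\emph{Step 5: one window of epochs.} Let $n\ge64B^2$. For a given controller, let $S$ and $S'$ be the expected sums of gaps in epochs $n+1,\dots,2n$ under $q$ and $q'$. Let $\zeta$ be the first time that the likelihood ratio of $q'$ to $q$ falls below $1/2$. Then $\Pp'(\zeta\le2n)\le\Pp(\zeta\le2n)/2$, so the total variation bound gives $\Pp(\zeta\le2n)\le1/2$.

Put $H_j=\E\#\{n\le t<2n:\ t<\zeta,\ y_t=j\}$. Sum \eqref{eq:drift} over $n\le t<\min\{2n,\zeta\}$ and use $0\le\psi(y_t)\le B$. This gives $H_j\ge n/(128B)-CS$. An intermediate activity leaves the likelihood ratio unchanged, so $S+S'\ge(\omega\mu/4)\sum_{j\in J}H_j$. Since $\omega\mu|J|\le1$, whenever \eqref{eq:J} applies we obtain
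\begin{equation}\label{eq:window}
S+S'\gtrsim\frac{\omega\mu|J|n}B\gtrsim\frac{\sqrt n}B+B .
\end{equation}

\emph{Step 6: proof of (b) for $T\ge128B^2$.} Take $n=\lfloor T/2\rfloor$ and $q+q'=1$. By \eqref{eq:reglow} and \eqref{eq:window}, the worst-case regret is $\gtrsim\sqrt T/B+B$.

Next draw $q$ uniformly from its interval. Consider the powers of two $n$ with $64B^2\le n\le\min\{T/2,B^4/(32C_1)^2\}$. For each of them, \eqref{eq:window} holds for all admissible pairs $(q,q+\varepsilon)$, and $\varepsilon$ is at most half the length of the interval. Each window thus contributes $\gtrsim B$ to the mean regret. The windows are disjoint, and there are at least $\log_2(\min\{T,B^4\}/B^2)-C$ of them.

Together, the two bounds give regret $\gtrsim\sqrt T/B+B\log(\mathrm e\min\{T,B^4\}/B^2)$. For $T>B^4$, the missing term satisfies $B\log(T/B^4)\le2\sqrt T/B$. This proves the claim.

\emph{Step 7: proof of (b) for $T<128B^2$.} Use the user with $\mu=0$ and $q=1/2$, for which $s_j\asymp1/B$ still holds. The optimal threshold policy is greedy: it activates exactly when $v=U$ and the battery is nonempty.

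This policy is optimal on every sample path. Let $(R,b)$ be its cumulative gain and level, and let $(R',b')$ be those of another controller. We claim that $R\ge R'$ and $R+b\ge R'+b'$ at all times. If only the other controller gains in some epoch, then beforehand $b=0<b'$, so $R\ge R'+1$. This preserves the first inequality. The sum $R'+b'$ grows by at most $e$. The sum $R+b$ grows by $e$ unless the greedy battery overflows, in which case $b=B$. This preserves the second.

By \eqref{eq:decomp}, every controller thus has regret at least $\E W(b_T)-W(0)$. This is $\gtrsim\E b_T$, since $W$ is concave and $W(B)-W(0)\gtrsim B$.

Let $k=\min\{T,B^2\}$, and let $Y_i$ be the sum of the last $i$ nominal steps. From $b_t\ge\min\{B,b_{t-1}+\xi_t\}$ we get $b_T\ge\min\{Y_k,\,B+\min_{0\le i\le k}Y_i\}$. The event that $Y_k\ge\sqrt k/2$ and $\min_iY_i\ge-\sqrt k/2$ has positive probability for each $k$. Its probability has a positive limit by Donsker's theorem. Hence $\E b_T\gtrsim\sqrt k\gtrsim\Phi(T,B)$.

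\section{Proof of Theorem~\ref{thm:quota}}\label{app:quota}
\emph{Upper bound.} Each $\rho^\lambda_B$ is attained by one of finitely many threshold policies. So \eqref{eq:dual} is also the value of the linear program that mixes these policies subject to mean data usage at most $D$. A basic optimal solution mixes at most two.

Modify Algorithm~\ref{alg} as follows. In phase $n$, compute this mixture for $\hat P_n$ and $B_n$. Divide the $\ell\le n$ epochs of the phase that fall within the horizon between the two policies in the prescribed proportion, up to rounding. Empty the simulated battery at the switch.

Write $h=h(P,\hat P_n)$. Lemmas~\ref{lem:stable} and~\ref{lem:capacity} and \eqref{eq:dual} give $\rho_{B_n}(\hat P_n;D)\ge\rho_B(P;D)-O(h+n^{-1/2})$. Apply Lemma~\ref{lem:stable} with $\varphi=1-c$ and with $\varphi=1$. The expected regret of the phase and the expected positive part of its usage minus $D\ell$ are both $O(n\E h+\sqrt n)$. By \eqref{eq:est}, this is $O(U\sqrt n)$. Over all phases, both sum to $O(U\sqrt T)$.

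Finally, cancel every activation that would exceed the quota. Each cancellation loses at most $1$, and their expected number is $O(U\sqrt T)$.

\emph{Lower bound.} Use the two-activity user of Step 7 in Appendix~\ref{app:lower}, with $D=\rho$. The greedy policy has both average gain and average usage $\rho$, so the benchmark is $DT$. By pathwise optimality and \eqref{eq:decomp}, a controller that obeys the quota earns at most $\min\{DT,\,DT+N_T(b)\}$, where $b$ is the greedy path. Its regret is at least $\E|N_T(b)|/2$.

The increments of $N(b)$ are bounded by $2$. Their conditional variances are $\gtrsim1$, because $V(U,1,b)-V(1,0,b)$ equals $1$ for $b\ge1$ and $w_1\gtrsim1$ for $b=0$. Thus $\E N_T^2\gtrsim T$ and $\E N_T^4\lesssim T^2$. H\"older's inequality gives $\E|N_T|\ge(\E N_T^2)^{3/2}/(\E N_T^4)^{1/2}\gtrsim\sqrt T$.

\begin{thebibliography}{99}
\bibitem{source} M. Abu Alsheikh, D. Niyato, S. Lin, H.-P. Tan, and D. I. Kim, ``Fast adaptation of activity sensing policies in mobile devices,'' arXiv:1611.03202, 2016.
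\bibitem{agr} J. Anselmi, B. Gaujal, and L.-S. Rebuffi, ``Reinforcement learning in a birth and death process: Breaking the dependence on the state space,'' arXiv:2302.10667, 2023.
\bibitem{wbz} L. Weber, A. Bu\v{s}i\'c, and J. Zhu, ``Reinforcement learning and regret bounds for admission control,'' arXiv:2406.04766, 2024.
\bibitem{wan} J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, ``Exploiting exogenous structure for sample-efficient reinforcement learning,'' arXiv:2409.14557, 2024.
\bibitem{koole} G. Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol. 1, 2006.
\bibitem{beutler} F. J. Beutler and K. W. Ross, ``Optimal policies for controlled Markov chains with a constraint,'' \emph{J. Math. Anal. Appl.}, vol. 112, 1985.
\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
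\bibitem{djonin} D. V. Djonin and V. Krishnamurthy, ``Q-learning algorithms for constrained Markov decision processes with randomized monotone policies: Application to MIMO transmission control,'' \emph{IEEE Trans. Signal Process.}, vol. 55, 2007.
\bibitem{kunnumkal} S. Kunnumkal and H. Topaloglu, ``Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm,'' \emph{INFORMS J. Comput.}, vol. 20, 2008.
\bibitem{srivastava} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy-harvesting sensor nodes with finite data and energy storage,'' \emph{IEEE/ACM Trans. Netw.}, vol. 21, 2013.
\bibitem{onyeze} C. Onyeze, S. R. Sinclair, C. Hssaine, and S. Banerjee, ``Sequential fair allocation with replenishments: A little envy goes an exponentially long way,'' arXiv:2508.21753, 2025.
\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol. 11, 2010.
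\bibitem{asgari} K. Asgari and M. J. Neely, ``Online constrained control of storage systems via simplex disturbance-action policies,'' arXiv:2609.07690, 2026.
\bibitem{cohen} A. Cohen, V. G. Subramanian, and Y. Zhang, ``Learning-based optimal admission control in a single server queuing system,'' arXiv:2212.11316, 2022.
\bibitem{mania} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{hu} Y. Hu, N. Kallus, and M. Uehara, ``Fast rates for the regret of offline reinforcement learning,'' in \emph{Proc. COLT}, 2021.
\bibitem{wang} S. Wang, J. Blanchet, and P. Glynn, ``Fast convergence of policy regret in learning stochastic optimal control,'' arXiv:2605.26361, 2026.
\bibitem{arlotto} A. Arlotto and I. Gurvich, ``Uniformly bounded regret in the multisecretary problem,'' \emph{Stochastic Systems}, vol. 9, 2019.
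\bibitem{hall} R. E. Hall, ``Stochastic implications of the life cycle-permanent income hypothesis: Theory and evidence,'' \emph{J. Political Economy}, vol. 86, 1978.
\bibitem{bartlett} P. L. Bartlett and S. Mendelson, ``Empirical minimization,'' \emph{Probab. Theory Related Fields}, vol. 135, 2006.
\bibitem{murota} K. Murota, \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{landim} A. Gaudilli\`ere and C. Landim, ``A Dirichlet principle for non reversible Markov chains and some recurrence theorems,'' \emph{Probab. Theory Related Fields}, vol. 158, 2014.
\bibitem{kingman} J. F. C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol. 49, 1962.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
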